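\documentclass[10pt,conference,letter]{IEEEtran}

\usepackage{times}
\usepackage{amssymb,amsthm,amsmath}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]

\def\CO{\text{CO}}
\def\SK{\text{SK}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cE{\mathcal{E}}
\def\cM{\mathcal{M}}
\def\Po{\mathcal{P}^{\circ}}
\def\BF{\textsf{F}}
\def\BK{\textsf{K}}
\def\BL{\textsf{L}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\bM{\mathbf{M}}
\def\Ixm{I(X_{\mathcal{M}})}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\khyp{\kappa_{\mathrm{hyp}}}
\def\klin{\kappa_{\mathrm{lin}}}
\def\kab{\kappa_{\mathrm{ab}}}

\title{The Worst-Case Communication per Secret Key Bit\\ for Hypergraphical, Linear and\\ Abelian Group Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

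\maketitle

\begin{abstract}
Consider the source model of Csisz{\'a}r and Narayan with $m$ terminals and without helpers, wiretapper side information or private randomization. Let $R_{\SK}$ be the least rate of public communication that achieves secret key (SK) capacity. For a source defined on a graph, $R_{\SK}$ is known to be $m-2$ times the capacity, however large the entropy of the source. We ask which other sources obey a bound of this form, and with what constant. We show that the largest ratio of $R_{\SK}$ to SK capacity is exactly $m-2$ for hypergraphical sources and exactly $m(m-2)$ for finite linear sources. For sources that are uniform on a subgroup of a product of finite abelian groups, the supremum of the ratio is $\frac18 m^2\log_2 m+O(m^2\sqrt{\log m})$. The upper bound in this last result is obtained by rounding random characters of a syndrome. The matching lower bound allows any number of rounds of interaction, and rests on an entropy inequality derived from Hadamard matrices.
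\end{abstract}

\section{Introduction}\label{sec:intro}

In the model of Csisz{\'a}r and Narayan \cite{CN04}, $m$ terminals observe correlated i.i.d.\ sequences and talk over a public channel in order to agree on a secret key (SK). The largest possible key rate, the \emph{SK capacity}, equals the multivariate mutual information $\Ixm$ of the source \cite{CZ10}. The least rate of communication with which it can be attained is the \emph{communication complexity} $R_{\SK}$ \cite{Tyagi13}, \cite{MKS16}. The protocol of \cite{CN04} lets every terminal learn the whole source. Its communication rate $R_{\CO}$ therefore grows with the entropy of the source, even when the key is short.

Mukherjee, Chan, Kashyap and Zhou \cite{MCKZ16} improved on $R_{\CO}$ for hypergraphical sources by discarding fractions of hyperedges. Their bound is a linear program, and for graphs it takes the form
\begin{equation}
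R_{\SK}\le (m-2)\,\Ixm \label{eq:graph}
\end{equation}
\cite[Theorem~3]{MCKZ16}, which also follows from spanning tree packing \cite{NN10}, \cite{MKS16}. Equality in \eqref{eq:graph} was proved in \cite{CMKZ19}, and Chan \cite{Chan19} then showed that the linear program gives $R_{\SK}$ for every hypergraphical source. For finite linear sources, the one-shot problem with linear communication was reduced to a minimization over linearly processed sources in \cite{CKVZ19}.

The entropy of the source does not appear in \eqref{eq:graph}: the cost of a key bit is bounded by a function of the number of terminals. Nothing of the kind holds for all sources. For a binary symmetric pair with crossover probability $\delta$, Tyagi \cite{Tyagi13} showed that $R_{\SK}$ is the binary entropy $h_2(\delta)$, while the capacity is $1-h_2(\delta)$. The ratio is unbounded as $\delta\to\frac12$.

This paper asks how far \eqref{eq:graph} extends. Call the supremum of $R_{\SK}/\Ixm$ over the $m$-terminal sources of a class the \emph{price} of that class. We prove that the prices of hypergraphical sources, finite linear sources and abelian group sources are, respectively,
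\begin{align}
\khyp(m)&=m-2,\label{eq:main1}\\
\klin(m)&=m(m-2),\label{eq:main2}\\
\kab(m)&=\tfrac18\, m^2\log_2 m+O\bigl(m^2\sqrt{\log m}\bigr).\label{eq:main3}
\end{align}
The model is that of \cite{MCKZ16}: all terminals must recover the key, the eavesdropper sees only the communication, and messages are deterministic. We know of no earlier bound in terms of $m$ and $\Ixm$ alone for the last two classes. The first result is a short argument about the linear program of \cite{MCKZ16}. Most of the paper is devoted to \eqref{eq:main3}, where the extra logarithm is the cost of carries in addition modulo a power of two.

Several of the ideas used here have earlier sources. Our protocols are instances of Chan's compressed SK agreement \cite{Chan17}, in which the terminals process their observations before seeking omniscience. We choose the processing so that the source can still be told apart from products of its marginals. Tyagi and Watanabe \cite{TW15} used this testing problem to prove converses. Applying a common homomorphism at all terminals goes back to K\"orner and Marton \cite{KM79}. Testing a sum by random multiplication followed by coarse quantization is the method of Viola \cite{Viola13} and of Apon, Katz and Malozemoff \cite{AKM13}.

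The source that attains \eqref{eq:main3} is built from a promise problem of Buhrman, van Dam, H{\o}yer and Tapp \cite{BDHT99}, in which $t$ parties must find the top bit of a sum whose other bits are zero. Lower bounds of order $t\log t$ for this and related problems appear in \cite{BDHT99}, \cite{Viola13} and \cite{AKM13}. These concern a single instance. We need a bound for many instances solved jointly, with small error, under a fixed non-product distribution, and with the correct constant. The inequality that provides it (Lemma~\ref{lem:had}) is in the spirit of entropic sumset estimates \cite{Tao10}, but is proved directly.

Section~\ref{sec:prelims} fixes the model and collects standard facts. The upper bounds in \eqref{eq:main1}--\eqref{eq:main3} are proved in Section~\ref{sec:ub} and the lower bounds in Section~\ref{sec:lb}. Section~\ref{sec:conc} lists some open questions, and two lemmas are proved in the appendices.

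\section{Preliminaries}\label{sec:prelims}

Logarithms are to base 2, and $a^+=\max\{a,0\}$. Let $\cM=\{1,\ldots,m\}$, $m\ge2$. A \emph{source} is a finite-valued random vector $X_\cM=(X_i:i\in\cM)$, and $X_A=(X_i:i\in A)$. Terminal $i$ observes the $i$th component $X_i^n$ of $n$ i.i.d.\ copies of the source.

A source is \emph{hypergraphical} if $X_i=(\xi_e:e\in\cE,\ i\in e)$, where $\cE$ is a family of non-empty subsets of $\cM$ and the $\xi_e$ are independent. We put $\bw(e)=H(\xi_e)$. A source is an \emph{abelian group source} if it is uniform on a subgroup $C$ of a product $G_1\times\cdots\times G_m$ of finite abelian groups. It is a \emph{finite linear source} if, in addition, the $G_i$ are vector spaces over one finite field and $C$ is a subspace.

For a partition $\cP$ of $\cM$, a source $Y_\cM$ and a random variable $\BL$, write
$$
D_\cP(Y|\BL)\triangleq\sum_{A\in\cP}H(Y_A|\BL)-H(Y_\cM|\BL),
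$$
and write $D_\cP(Y)$ when there is no conditioning. This is the divergence between the joint law and the product of the laws of the cells. It does not increase when each $Y_A$ is replaced by a function of itself, or when cells are merged. The partition into singletons is denoted by $\cS$. The SK capacity is \cite{CN04}, \cite{CZ10}
\begin{equation}
\Ixm=\min_{\cP:\,|\cP|\ge2}\frac{D_\cP(X)}{|\cP|-1}, \label{eq:I}
\end{equation}
and it is achieved by communication for omniscience at rate $R_{\CO}=H(X_\cM)-\Ixm$ \cite[Theorem~1]{CN04}.

An \emph{interactive communication} $\BF=(\BF_1,\BF_2,\ldots)$ is a finite sequence of messages with a prescribed order of speakers. The message $\BF_l$ is a function of its speaker's observations and of the earlier messages $\BF^{l-1}$. The rate of $\BF$ is $\frac1n$ times the logarithm of the number of its values.

\begin{definition}
$R_{\SK}$ is the infimum of the numbers $R$ with the following property. For every $\epsilon>0$ and all large $n$, there are an interactive communication $\BF$ of rate at most $R+\epsilon$ and a function $\BK$ of $X_\cM^n$ such that each terminal $i$ can recover $\BK$ from $(X_i^n,\BF)$ with error probability at most $\epsilon$, $I(\BK;\BF)\le\epsilon$, and $\frac1nH(\BK)\ge\Ixm-\epsilon$.
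\end{definition}

\begin{definition}
$\khyp(m)$, $\klin(m)$ and $\kab(m)$ are the suprema of $R_{\SK}/\Ixm$ over the $m$-terminal sources with $\Ixm>0$ that are hypergraphical, finite linear and abelian group sources, respectively.
\end{definition}

If $\Ixm=0$ then $R_{\SK}=0$, so we assume $\Ixm>0$ in all proofs. Whenever $n\to\infty$, the source is held fixed.

Conditioning on a message $\BF_l$ lowers the entropy of $X_\cM^n$, and that of the speaker's cell, by $H(\BF_l|\BF^{l-1})$. It raises the entropy of no other cell. Hence
\begin{equation}
D_\cP(X^n|\BF)\le nD_\cP(X). \label{eq:mono}
\end{equation}
For any $R>R_{\SK}$ there is a sequence of protocols of rate at most $R$ along which $\epsilon\to0$. We call such a sequence \emph{capacity-achieving}. Fano's inequality gives $H(\BK|X_i^n,\BF)=o(n)$, and so
$$
D_\cP(X^n|\BK,\BF)=D_\cP(X^n|\BF)-(|\cP|-1)H(\BK|\BF)+o(n).
$$
The left side is non-negative, and $H(\BK|\BF)\ge n\Ixm-o(n)$. Thus \eqref{eq:mono} yields, for every $\cP$ attaining the minimum in \eqref{eq:I},
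\begin{equation}
H(\BK|\BF)=n\Ixm+o(n),\quad D_\cP(X^n|\BK,\BF)=o(n). \label{eq:key}
\end{equation}

The next lemma is the principle of compressed SK agreement \cite{Chan17}.

\begin{lemma}\label{lem:comp}
Suppose that for infinitely many $n$ there are functions $Y_i=f_i(X_i^n)$ with $I(Y_\cM)\ge n\Ixm-o(n)$ and $H(Y_\cM)\le n\rho+o(n)$. Then $R_{\SK}\le\rho-\Ixm$.
\end{lemma}

\begin{IEEEproof}
Run the omniscience protocol on i.i.d.\ copies of $Y_\cM$. Per symbol of $X_\cM$, the key rate is $I(Y_\cM)/n$ and the communication rate is $[H(Y_\cM)-I(Y_\cM)]/n$.
\end{IEEEproof}

We also use a standard property of optimal partitions (cf.\ \cite{Nar91}, \cite{Chan15}). Here $\cP\vee\cP'$ is the finest common coarsening of $\cP$ and $\cP'$.

\begin{lemma}\label{lem:merge}
For a source $Y_\cM$ and $\theta\ge0$, let $f(\cP)=D_\cP(Y)-\theta(|\cP|-1)$, where the one-cell partition is allowed.
\begin{enumerate}
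\item[(a)] If $\Po$ minimizes $f$, then $I(Y_A)\ge\theta$ for every $A\in\Po$ with $|A|\ge2$.
\item[(b)] If $I(Y_A)\ge\theta$ for every $A\in\Po$ with $|A|\ge2$, then $f(\cP\vee\Po)\le f(\cP)$ for every $\cP$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Splitting a cell $A$ according to a partition $\pi$ of $A$ changes $f$ by $D_\pi(Y_A)-\theta(|\pi|-1)$. This gives (a).

For (b), take $A\in\Po$, and let $B_1,\ldots,B_j$ be the cells of $\cP$ that meet $A$, with union $B$. Merging them lowers $f$ by $\sum_lH(Y_{B_l})-H(Y_B)-\theta(j-1)$. By data processing, this is at least $\sum_lH(Y_{B_l\cap A})-H(Y_A)-\theta(j-1)\ge0$. Doing this for each $A\in\Po$ in turn leads from $\cP$ to $\cP\vee\Po$.
\end{IEEEproof}

\section{Upper Bounds on $R_{\SK}$}\label{sec:ub}

Throughout this section we write $k=\Ixm$. We first show that \eqref{eq:graph} holds for hyperedges of any size.

\begin{theorem}\label{th:hyp}
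Every hypergraphical source satisfies
$$R_{\SK}\le(m-2)\,\Ixm.$$
\end{theorem}

\begin{IEEEproof}
For $0\le\bx\le\bw$, let $X^\bx_\cM$ be a hypergraphical source with weights $\bx$, and let $|\bx|=\sum_e\bx(e)$. By \cite[Theorem~1 and Lemma~2]{MCKZ16}, we have $R_{\SK}\le|\bx|-k$ whenever $I(X_\cM^\bx)=k$. If $c_\cP(e)$ is the number of cells of $\cP$ that meet $e$, then $D_\cP(X^\bx)=\sum_e\bx(e)(c_\cP(e)-1)$. Define
$$
\delta(\bx)=\max_\cP\bigl[k(|\cP|-1)-D_\cP(X^\bx)\bigr],
$$
where the one-cell partition is allowed. Then $\delta(\bx)\ge0$, with equality exactly when $I(X_\cM^\bx)=k$. Among the minimizers of the continuous function $|\bx|+\delta(\bx)$, choose one with $|\bx|$ largest. It satisfies $|\bx|+\delta(\bx)\le\delta(0)=k(m-1)$, so it is enough to show that $\delta(\bx)=0$.

Suppose that $\delta(\bx)>0$. By Lemma~\ref{lem:merge}, the partitions attaining $\delta(\bx)$ are closed under $\vee$, so there is a coarsest one, $\Po$. We have
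$$D_{\Po}(X^\bx)<k(|\Po|-1)\le D_{\Po}(X).$$
Hence some $e$ with $c_{\Po}(e)\ge2$ has $\bx(e)<\bw(e)$. This $e$ meets at least two cells of every partition attaining $\delta(\bx)$. Raising $\bx(e)$ by a small $\epsilon$ therefore lowers $\delta(\bx)$ by at least $\epsilon$, which contradicts the choice of $\bx$.
\end{IEEEproof}

A linear source has no hyperedges to discard. What can be discarded instead is most of its parity checks.

\begin{theorem}\label{th:lin}
Every finite linear source satisfies
$$R_{\SK}\le m(m-2)\,\Ixm.$$
\end{theorem}

We set up the proof for a general abelian group source. Let $Q=(G_1\times\cdots\times G_m)/C$, and let $\sigma_i:G_i\to Q$ be the natural maps, applied symbol by symbol to sequences. The \emph{syndrome} of $x$ is $\sum_i\sigma_i(x_i)$, and it vanishes exactly on $C$.

For a partition $\cP$, let $C_\cP\supseteq C$ be the product of the projections of $C$ on the cells of $\cP$, and put $Q_\cP=C_\cP/C\subseteq Q$. The product of the laws of the cells is uniform on $C_\cP$. Under this product law the syndrome is therefore uniform on $Q_\cP$, and
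\begin{equation}
\log|Q_\cP|=D_\cP(X)\ge k(|\cP|-1). \label{eq:QP}
\end{equation}
Since $X_A$ padded with zeros lies in $C_\cP$, we also have
\begin{equation}
\textstyle\sum_{i\in A}\sigma_i(X_i)\in Q_\cP\quad\text{for all }A\in\cP. \label{eq:partial}
\end{equation}

A \emph{character} of a finite abelian group is a homomorphism into $\T=\mathbb{R}/\Z$. If $z$ has order $q$ and $\chi$ is a uniformly random character, then $\chi(z)$ is uniform on $\frac1q\Z/\Z$. We write $\|\cdot\|$ for the distance to $0$ in $\T$. Random characters are always uniform and mutually independent.

\begin{lemma}\label{lem:test}
Let $X_\cM$ be an abelian group source. Suppose that functions $f_i$ on $G_i^n$ are drawn at random, and that $x$ is accepted or rejected on the basis of $(f_i(x_i):i\in\cM)$. Assume that every $x\in C^n$ is always accepted, and that every $x$ with syndrome $z$ is accepted with probability at most $\beta(z)$. Let $\beta_\cP$ be the mean of $\beta$ over $Q_\cP^n$. Then for some realization of the $f_i$, the variables $Y_i=f_i(X_i^n)$ satisfy
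$$
D_\cP(Y)\ge-\log\beta_\cP-O(1)\quad\text{for all }\cP,
$$
where the constant depends only on $m$.
\end{lemma}

\begin{IEEEproof}
For a given realization, let $\pi_\cP$ be the probability of acceptance when $x$ is uniform on $C_\cP^n$. Then $\E\,\pi_\cP\le\beta_\cP$. If $\mu$ is the number of partitions of $\cM$, some realization has $\sum_\cP\pi_\cP/\beta_\cP\le\mu$. For this realization, acceptance has probability $1$ under the law of $Y_\cM$, and probability at most $\mu\beta_\cP$ under the product of the laws of its cells. Data processing gives $D_\cP(Y)\ge-\log(\mu\beta_\cP)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:lin}]
Let $p$ be the characteristic of the field, so that every non-zero element of $Q^n$ has order $p$. Draw $d=\lceil nk(m-1)/\log p\rceil$ random characters $\chi_j$ of $Q^n$. Let $f_i(x_i)=(\chi_j(\sigma_i(x_i)))_{j\le d}$, and accept if $\sum_if_i(x_i)=0$. A non-zero syndrome is accepted with probability $p^{-d}$. By \eqref{eq:QP},
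$$
\beta_\cP\le|Q_\cP|^{-n}+p^{-d}\le2\cdot2^{-nk(|\cP|-1)}.
$$
Lemma~\ref{lem:test} gives a realization with $I(Y_\cM)\ge nk-O(1)$. Each $Y_i$ takes at most $p^d$ values and $\sum_iY_i=0$. Hence $H(Y_\cM)\le(m-1)d\log p=nk(m-1)^2+O(1)$. Lemma~\ref{lem:comp} now gives $R_{\SK}\le k(m-1)^2-k=m(m-2)k$.
\end{IEEEproof}

In a general abelian group, a character may take arbitrarily many values and yet vanish at a given non-zero syndrome with probability $\frac12$. The values must then be rounded.

\begin{theorem}\label{th:ab}
Every abelian group source satisfies
$$
R_{\SK}\le\Bigl[\tfrac18m^2\log m+O\bigl(m^2\sqrt{\log m}\bigr)\Bigr]\Ixm,
$$
where the implied constant is absolute.
\end{theorem}

The proof uses the following lemma. It says that $a$ terminals can convey a sum, known to lie in a small subgroup of $\T^d$, with about $\frac12\log a$ bits per terminal and coordinate. Its proof is in Appendix~\ref{app:add}.

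\begin{lemma}\label{lem:add}
Let $r\ge7$ be an integer. Let $\Lambda\subseteq G$ be finite subgroups of $\T^d$ with $|\Lambda|\le2^{(r+1)d}$, and let $W_1,\ldots,W_a$ be jointly distributed elements of $G$ whose sum always lies in $\Lambda$. Then there are functions $g_i$ on $G$ with
$$
H(g_i(W_i))\le\bigl\lceil(1+\tfrac1r)d\bigr\rceil\bigl(\tfrac12\log a+2r+1\bigr)
$$
such that $\sum_iW_i$ can be recovered from $(g_i(W_i))_{i\le a}$ with error probability at most $\epsilon_{r,d}$. Here $\epsilon_{r,d}$ depends only on $r$ and $d$, and tends to $0$ as $d\to\infty$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:ab}]
Fix an integer $r\ge7$ and put $T=2^r$. We first use a few finely rounded characters, which group the terminals into cells of capacity at least $k$. We then connect the cells to each other.

\emph{Step 1: forming the cells.} Draw $d_1=\lceil nkm/(r-2)\rceil$ random characters $\chi_j$ of $Q^n$. Let $f_i(x_i)$ be the vector $(\chi_j(\sigma_i(x_i)))_{j\le d_1}$ with each entry rounded to the nearest multiple of $1/(mT)$. Accept if every entry of $\sum_if_i(x_i)$ is within $1/(2T)$ of $0$.

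The rounding errors in one entry add up to at most $1/(2T)$. So every $x\in C^n$ is accepted, and acceptance of an $x$ with syndrome $z$ forces $\|\chi_j(z)\|\le1/T$ for all $j$. If $z$ has order $q>T$, each of these events has probability at most $2/T+1/q\le2^{-(r-2)}$. A uniform element $z$ of $Q_\cP^n$ has $qz=0$ with probability $|qQ_\cP|^{-n}$. Therefore
$$
\beta_\cP\le2^{-nkm}+\sum_{q=1}^T|qQ_\cP|^{-n}.
$$
Lemma~\ref{lem:test} gives $Y_i=f_i(X_i^n)$ such that, for all $\cP$,
\begin{equation}
D_\cP(Y)\ge n\min\Bigl\{km,\ \min_{1\le q\le T}\log|qQ_\cP|\Bigr\}-O(1). \label{eq:step1}
\end{equation}
Also $H(Y_\cM)\le md_1(\log m+r)$.

Let $\Po$ minimize $D_\cP(Y)-nk(|\cP|-1)$ over all partitions. Restrict $n$ to an infinite set on which $\Po$ is constant, and put $c=|\Po|$. If $c=1$, then $I(Y_\cM)\ge nk$, and Lemma~\ref{lem:comp} already gives \eqref{eq:final} below. So let $c\ge2$. Comparison with the one-cell partition shows that $D_{\Po}(Y)\le nk(c-1)$. Since $c-1<m$, letting $n\to\infty$ in \eqref{eq:step1} gives a positive integer $q\le T$ with
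\begin{equation}
\log|qQ_{\Po}|\le k(c-1). \label{eq:small}
\end{equation}

\emph{Step 2: connecting the cells.} Regard $(X_A:A\in\Po)$ as an abelian group source with $c$ terminals. It has the same $C$ and $Q$. Let $d=\lceil nk(c-1)\rceil$, let $\psi:Q^n\to\T^d$ consist of $d$ random characters, and put
$$
W_i=\psi(\sigma_i(X_i^n)),\qquad V_A=\sum_{i\in A}W_i .
$$
Consider the test that accepts when the values $V_A$ sum to zero. It accepts a non-zero syndrome with probability at most $2^{-d}$. By \eqref{eq:QP} and Lemma~\ref{lem:test}, we can fix $\psi$ so that
\begin{equation}
D_\cP(V)\ge nk(|\cP|-1)-O(1) \label{eq:V}
\end{equation}
for every $\cP$ whose cells are unions of cells of $\Po$.

By \eqref{eq:partial}, each $V_A$ lies in $\Lambda=\psi(Q_{\Po}^n)$. The kernel of multiplication by $q$ on $\T^d$ has $q^d$ elements, so \eqref{eq:small} gives
$$
|\Lambda|\le q^d\,|q\Lambda|\le T^d\,|qQ_{\Po}|^n\le2^{(r+1)d}.
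$$
Apply Lemma~\ref{lem:add} to $(W_i:i\in A)$ for each $A\in\Po$, with $G=\psi(Q^n)$. Set $U_i=(Y_i,g_i(W_i))$, which is a function of $X_i^n$. By Fano's inequality, $H(V_A|U_A)=o(n)$.

\emph{Step 3: the capacity of $U_\cM$.} Let $f(\cP)=D_\cP(U)-nk(|\cP|-1)$. Suppose that the cells of $\cP$ are unions of cells of $\Po$. Adjoining each $V_A$ to $U_A$ raises $D_\cP$ by at most $\sum_AH(V_A|U_A)$, and the result is at least $D_\cP(V)$. Thus \eqref{eq:V} gives $f(\cP)\ge-o(n)$ for such $\cP$.

By Lemma~\ref{lem:merge}(a) and data processing, $I(U_A)\ge I(Y_A)\ge nk$ for every $A\in\Po$ with $|A|\ge2$. Lemma~\ref{lem:merge}(b) then gives $f(\cP)\ge f(\cP\vee\Po)\ge-o(n)$ for every $\cP$. In other words, $I(U_\cM)\ge nk-o(n)$.

\emph{Step 4: the entropy of $U_\cM$.} We have
$$
\sum_{A\in\Po}|A|\log|A|\le\sum_{A\in\Po}\bigl[(|A|-1)\log m+|A|\bigr],
$$
and the right side equals $(m-c)\log m+m$. Since $(c-1)(m-c)\le m^2/4$, it follows that
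\begin{multline*}
(c-1)\sum_{A\in\Po}|A|\bigl(\tfrac12\log|A|+2r+1\bigr)\\
\le\tfrac18m^2\log m+(2r+2)m^2 .
\end{multline*}
Adding the entropies of $Y_\cM$ and of the $g_i(W_i)$, we obtain from Lemma~\ref{lem:comp}
\begin{multline}
\frac{R_{\SK}}{k}\le\frac{m^2(\log m+r)}{r-2}\\
+\Bigl(1+\frac1r\Bigr)\Bigl[\tfrac18m^2\log m+(2r+2)m^2\Bigr]. \label{eq:final}
\end{multline}
The choice $r=\max\{7,\lceil\sqrt{\log m}\,\rceil\}$ proves the theorem.
\end{IEEEproof}

For small $m$, a simpler bound is better. Use the test of Step~1 alone, with $T=6$ and $\lceil nk(m-1)\rceil$ characters. For $z$ of order $q\ge2$, the event $\|\chi_j(z)\|\le\frac16$ has probability $(2\lfloor q/6\rfloor+1)/q\le\frac12$. Arguing as for Theorem~\ref{th:lin}, we get $\kab(m)\le m(m-1)\log(6m)$.

\section{Lower Bounds on $R_{\SK}$}\label{sec:lb}

Theorem~\ref{th:hyp} is tight, because $R_{\SK}=(m-2)\Ixm$ for every source defined on a graph with $m\ge3$ \cite[Theorem~4.2]{CMKZ19}. The case $m=2$ is trivial, so \eqref{eq:main1} follows. Theorem~\ref{th:lin} is tight for a single parity check.

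\begin{example}\label{ex:parity}
Let $X_1,\ldots,X_m$ be bits that are uniform subject to having even sum. (The case $m=3$ is \cite[Example~2.2]{CMKZ18}, and the argument below is the common information method of \cite{Tyagi13}, \cite{MKS16}.) Every partition with at least two cells has $D_\cP(X)=1$. So $\Ixm=1/(m-1)$, and $\cS$ attains the minimum in \eqref{eq:I}. Each $X_i$ is a function of the others. For a capacity-achieving sequence, \eqref{eq:key} therefore gives
\begin{align*}
H(X_i^n|\BK,\BF)&=I(X_i^n;X^n_{\cM\setminus\{i\}}|\BK,\BF)\\
&\le D_\cS(X^n|\BK,\BF)=o(n).
\end{align*}
Thus $H(\BK,\BF)\ge n(m-1)-o(n)$. Subtracting $H(\BK|\BF)$, we find
$$
R_{\SK}\ge m-1-\frac1{m-1}=m(m-2)\,\Ixm .
$$
Together with Theorem~\ref{th:lin}, this proves \eqref{eq:main2}.
\end{example}

The remaining task is to match Theorem~\ref{th:ab}. Step~4 of its proof suggests a source with one large cell and about $m/2$ singleton cells.

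Let $m\ge4$ and $s\ge2$ be integers, and put $t=\lfloor m/2\rfloor$ and $u=\lceil m/2\rceil$. Terminals $1,\ldots,t$ observe \emph{shares} $Z_1,\ldots,Z_t\in\Z_{2^s}^u$. The other $u$ terminals, called \emph{leaves}, each observe one bit of a vector $b=(b_1,\ldots,b_u)\in\Z_2^u$. The joint law is uniform subject to
\begin{equation}
Z_1+\cdots+Z_t=2^{s-1}b\quad\text{in }\Z_{2^s}^u. \label{eq:source}
\end{equation}
This is an abelian group source with $Q=\Z_{2^s}^u$. The bits together with any $t-1$ of the shares are independent and uniform.

Its capacity is $1$. Indeed, if a cell of $\cP$ holds some but not all of the shares, then $Q_\cP=Q$ by \eqref{eq:partial}, and $D_\cP(X)=su\ge m$. Otherwise $|\cP|-1$ cells consist only of leaves, and \eqref{eq:partial} gives $\log|Q_\cP|\ge|\cP|-1$. So $\Ixm\ge1$. Separating one leaf from the other terminals shows that $\Ixm\le1$.

\begin{theorem}\label{th:lb}
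The source \eqref{eq:source} with $s=\lfloor\log t\rfloor$ satisfies
$$
R_{\SK}\ge\Bigl[\tfrac18m^2\log m-O\bigl(m^2\sqrt{\log m}\bigr)\Bigr]\Ixm
$$
as $m\to\infty$.
\end{theorem}

The proof tracks how much the communication reveals about the leading digits of partial sums of shares. Fix a capacity-achieving sequence of rate at most $R$, and let $N=un$. From now on $Z_i\in\Z_{2^s}^N$ and $b_j\in\Z_2^n$ denote whole blocks of observations. For $B\subseteq\{1,\ldots,t\}$, let $Z_B=(Z_i:i\in B)$ and $S_B=\sum_{i\in B}Z_i$. For integers $0\le a\le s$ and $1\le\ell\le t$, define
\begin{equation}
\phi_a(\ell)\triangleq\lim_{n}\frac1N\,\E_B\,H(S_B\,|\,2^aS_B,\BF). \label{eq:phi}
\end{equation}
Here $B$ is a uniformly random set of size $\ell$, and the limit is taken along a subsequence on which these finitely many bounded quantities all converge.

Knowing $2^aS_B$ is the same as knowing the lowest $s-a$ binary digits of each entry of $S_B$. Thus $\phi_a(\ell)$ measures the uncertainty left in the top $a$ digits. We set $\phi_a=0$ for $a<0$, so that always
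\begin{equation}
0\le\phi_a(\ell)\le a^+. \label{eq:triv}
\end{equation}

Two lemmas are needed. The first says that the top digit of every proper partial sum is almost determined by the lower digits and the communication.

\begin{lemma}\label{lem:top}
For $1\le\ell<t$, we have $\phi_1(\ell)\le1/u$.
\end{lemma}

\begin{IEEEproof}
Leaf $j$ recovers the key, so $I(b_j;\BK|\BF)=n+o(n)$ by \eqref{eq:key}. Since
$$n=H(b_j)=I(b_j;\BF)+I(b_j;\BK|\BF)+H(b_j|\BK,\BF),$$
both $I(b_j;\BF)$ and $H(b_j|\BK,\BF)$ are $o(n)$. It follows that
\begin{equation}
H(b|\BF)\le H(\BK|\BF)+o(n)=n+o(n). \label{eq:bits}
\end{equation}
Moreover, a message $\BF_l$ sent by leaf $j$ has $H(\BF_l|\BF^{l-1})=I(b_j;\BF_l|\BF^{l-1})$. So the sum of $H(\BF_l|\BF^{l-1})$ over all messages of leaves is at most $\sum_jI(b_j;\BF)=o(n)$.

Let $|B|=\ell$ and $B'=\{1,\ldots,t\}\setminus B$. The shares are uniform subject to $2S_B+2S_{B'}=0$, and so $I(Z_B;Z_{B'}|2S_B)=0$. Now condition on the messages one at a time. A message of a terminal in $B$ or $B'$ is a function of the earlier messages and of $Z_B$ or $Z_{B'}$, respectively, and cannot increase this conditional mutual information. A message $\BF_l$ of a leaf increases it by at most $H(\BF_l|\BF^{l-1})$. Hence $I(Z_B;Z_{B'}|2S_B,\BF)=o(n)$. Since $S_B=2^{s-1}b-S_{B'}$, we get
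\begin{align*}
H(S_B|2S_B,\BF)&\le H(S_B|Z_{B'},\BF)+o(n)\\
&\le H(b|\BF)+o(n).
\end{align*}
Use \eqref{eq:bits} and divide by $N=un$.
\end{IEEEproof}

The second lemma says that summing $2^j$ times as many shares pushes the uncertainty about $j/2$ digits higher. It is proved in Appendix~\ref{app:had}.

\begin{lemma}\label{lem:had}
Let $1\le j\le s$ and $\nu=2^{j+1}-1$. There are integers $\alpha_1,\ldots,\alpha_\nu\in\{0,\ldots,j\}$, depending only on $j$, with
$$\textstyle\sum_v\alpha_v=\frac12\bigl[(j-1)\nu+j+1\bigr],$$
such that for all integers $a\le s$ and $1\le\ell\le t/\nu$,
\begin{equation}
\phi_a(\ell)\le\frac1\nu\sum_{v=1}^\nu\phi_{a-\alpha_v}(2^j\ell)+\phi_j(\ell)+\frac{s\ell}{t}. \label{eq:had}
\end{equation}
\end{lemma}

We apply \eqref{eq:had} in two passes. The first pass, with $j=1$, controls the term $\phi_j(\ell)$ that appears in the second.

\begin{IEEEproof}[Proof of Theorem~\ref{th:lb}]
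Let $r=\lceil\sqrt s\,\rceil$ and $g_*=s-\lceil\log s\rceil$, and take $m$ so large that $g_*\ge7r$. We have $s2^{g_*}\le t$. Hence \eqref{eq:had} applies with $\ell=2^g$ whenever $g\ge0$ and $g+j\le g_*$, and
\begin{equation}
\sum_{0\le g<g_*}s2^g/t\le1. \label{eq:err}
\end{equation}

For $j=1$, the numbers $\alpha_v$ are $0,0,1$ in some order. With Lemma~\ref{lem:top}, inequality \eqref{eq:had} becomes
$$
\phi_a(2^g)\le\tfrac23\phi_a(2^{g+1})+\tfrac13\phi_{a-1}(2^{g+1})+\frac1u+\frac{s2^g}t.
$$
Let $0\le g\le g_*-6r$, and iterate this $6r$ times starting from $a=r$. By \eqref{eq:triv} and \eqref{eq:err},
$$
\phi_r(2^g)\le\E(r-\zeta)^++6r/u+1,
$$
where $\zeta$ is binomial with parameters $6r$ and $\frac13$. Its mean is $2r$ and its variance is $4r/3$. Since $(r-\zeta)^+\le(2r-\zeta)^2/(4r)$, the expectation is at most $\frac13$. Also $6r\le s\le u$. Therefore
\begin{equation}
\phi_r(2^g)\le3\quad\text{for }0\le g\le g_*-6r. \label{eq:pass1}
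\end{equation}

Now let $\lambda=\lfloor g_*/r\rfloor-6$. Starting from $a=s$, apply \eqref{eq:had} with $j=r$ successively at $g=0,r,\ldots,(\lambda-1)r$. By \eqref{eq:err} and \eqref{eq:pass1}, the last two terms of \eqref{eq:had} contribute at most $4$ each time. Thus
$$\phi_s(1)\le\E(s-\zeta')^++4\lambda,$$
where $\zeta'$ is a sum of $\lambda$ independent uniform draws from the list $\alpha_1,\ldots,\alpha_\nu$ for $j=r$. We have $\zeta'\le\lambda r\le s$ and $\E\,\zeta'\ge\lambda(r-1)/2$. Consequently
\begin{equation}
s-\phi_s(1)\ge\tfrac12\lambda(r-9)=\tfrac12s-O(\sqrt s). \label{eq:pass2}
\end{equation}

Finally, $2^sZ_i=0$, so $t\phi_s(1)$ is the limit of $\frac1N\sum_iH(Z_i|\BF)$. Since
$$
nR\ge I(Z_1,\ldots,Z_t;\BF)\ge(t-1)sN-\sum_{i=1}^tH(Z_i|\BF),
$$
we obtain $R\ge ut\,[s-\phi_s(1)]-us$. Insert \eqref{eq:pass2}, together with $ut\ge(m^2-1)/4$ and $s=\log m-O(1)$, and let $R$ decrease to $R_{\SK}$.
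\end{IEEEproof}

Theorems~\ref{th:ab} and~\ref{th:lb} together prove \eqref{eq:main3}. The same family of sources shows that no bound in terms of $m$ and $\Ixm$ alone is possible if the communication must be a homomorphism.

\begin{example}\label{ex:hom}
Take the source \eqref{eq:source} with $m=4$ and any $s\ge2$, so that $t=u=2$ and $\Ixm=1$. Consider a capacity-achieving sequence in which $\BF$ is a group homomorphism on $C^n$. Given $\BF$, the share $Z_i$ is uniform on a coset of a fixed subgroup $\Lambda_i$ of $\Z_{2^s}^N$. If $\Lambda_i$ is a product of $d_i$ non-trivial cyclic groups, then $H(Z_i|2Z_i,\BF)=d_i$ and $H(Z_i|\BF)\le sd_i$. Lemma~\ref{lem:top} gives $\phi_s(1)\le s\phi_1(1)\le s/2$. Averaging $nR\ge I(Z_i;\BF)$ over $i=1,2$ yields $R\ge2(s-s/2)=s$. So such protocols need a rate that grows without bound in $s$, whereas $R_{\SK}$ stays bounded by Theorem~\ref{th:ab}.
\end{example}

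\section{Concluding Remarks}\label{sec:conc}

The bound \eqref{eq:graph} of \cite{MCKZ16} holds unchanged for hypergraphs. The worst-case constant is multiplied by exactly $m$ for finite linear sources, and by a further factor of $(\frac18+o(1))\log m$ for abelian group sources. In each case it does not depend on the size of the source, and the upper bound is achieved by local processing followed by omniscience.

We have not determined $\kab(m)$ exactly for any $m\ge3$, nor the true size of the error term in \eqref{eq:main3}. Our upper bounds use the partition formula \eqref{eq:I}, so they do not cover models with helpers. We also do not know whether the price is finite for $m\ge3$ when the source is uniform on a subgroup of a product of non-abelian groups.

\begin{appendices}

\section{Proof of Lemma~\ref{lem:add}}\label{app:add}

We combine a random code with dithered rounding \cite{Sch64}. Put $T=2^r$, $d'=\lceil(1+1/r)d\rceil$, $L=\lceil\sqrt a\,\rceil T^2$, $\gamma=1/(8T)$ and $\eta=1/T$. Draw random characters $\chi_1,\ldots,\chi_{d'}$ of $G$ and, independently, i.i.d.\ uniform points $\theta_{ij}\in\T$. The $j$th entry of $g_i(w)$ is the point of $\theta_{ij}+\frac1L\Z/\Z$ nearest to $\chi_j(w)$. For every realization, $g_i$ takes at most $L^{d'}$ values, and $\log L\le\frac12\log a+2r+1$. This gives the entropy bound.

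Fix $w_1,\ldots,w_a\in G$ with sum $v\in\Lambda$. The rounding errors are i.i.d.\ uniform on $[-\frac1{2L},\frac1{2L}]$ and independent of the characters. So the $j$th entry of $\sum_ig_i(w_i)$ is $y_j=\chi_j(v)+e_j$, where the $e_j$ are i.i.d., independent of the characters, and have mean zero and variance $a/(12L^2)\le1/(12T^4)$. By Chebyshev's inequality,
$$
\Pr[\,|e_j|>\gamma\,]\le\frac{16}{3T^2}\le\frac\eta2 .
$$

Say that $v'\in\Lambda$ \emph{fits} if $\|y_j-\chi_j(v')\|\le\gamma$ for all but at most $\eta d'$ indices $j$. The decoder outputs an element that fits, if there is one. By Hoeffding's inequality, $v$ fits except with probability at most $\exp(-\eta^2d'/2)$.

Let $v'\ne v$, and let $q$ be the order of $v-v'$. Given the $e_j$, the points $y_j-\chi_j(v')$ are independent, and each is uniform on a coset of $\frac1q\Z/\Z$. A closed arc of length $2\gamma$ contains at most $\lfloor q/(4T)\rfloor+1$ points of such a coset. So each point is within $\gamma$ of $0$ with probability at most $1/q$ if $q<4T$, and at most $1/(2T)$ if $q\ge4T$.

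There are at most $q^d$ elements of order $q$ in $\T^d$, at most $(2T)^d$ elements in $\Lambda$, and at most $2^{h_2(\eta)d'}$ sets of at most $\eta d'$ indices. The probability that some $v'\ne v$ fits is therefore at most
$$
2^{h_2(\eta)d'}\biggl[\,\sum_{q=2}^{4T-1}q^{\,d-(1-\eta)d'}+(2T)^{d-(1-\eta)d'}\biggr].
$$
For $r\ge7$ we have $\eta+h_2(\eta)\le(r+3)2^{-r}<1/(r+1)$, so that $(1-\eta-h_2(\eta))(1+1/r)>1$. In particular the exponents in the bracket are negative, and the whole expression is at most $4T\cdot2^{\,d-(1-\eta-h_2(\eta))d'}$. This tends to $0$ as $d\to\infty$.

Both error bounds depend only on $r$ and $d$. Average over $(W_1,\ldots,W_a)$, and fix characters and dithers for which the error probability is at most its mean.

\section{Proof of Lemma~\ref{lem:had}}\label{app:had}

\emph{The matrix.} Index the rows and columns of a $\nu\times\nu$ integer matrix $\bM$ by the non-zero vectors of $\mathbb{F}_2^{j+1}$. Let each entry be the inner product of its two indices, read as the integer $0$ or $1$. This is the $0/1$ form of a Sylvester--Hadamard matrix. It is symmetric, each row has $2^j$ ones, and two distinct rows have $2^{j-1}$ ones in common. Writing $\mathbf{I}$ for the identity and $\mathbf{J}$ for the all-ones matrix, we get $\bM^2=2^{j-1}(\mathbf{I}+\mathbf{J})$ and $\mathbf{J}\bM=2^j\mathbf{J}$. Hence
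\begin{equation}
(2\bM-\mathbf{J})\bM=2^j\mathbf{I},\qquad(\det\bM)^2=2^{(j-1)\nu+j+1}. \label{eq:M}
\end{equation}

Let $\Z_{(2)}$ be the ring of rationals with odd denominator. It acts on $\Z_{2^s}^N$. Perform Gaussian elimination on $\bM$, always taking as pivot a remaining entry divisible by the smallest power of $2$. All multipliers and pivots then lie in $\Z_{(2)}$. After reordering the rows of $\bM$, we obtain
$$
\bM=\mathbf{L}\,\boldsymbol{\Delta}\,\mathbf{U},\qquad\boldsymbol{\Delta}=\mathrm{diag}(2^{\alpha_1},\ldots,2^{\alpha_\nu}),
$$
where $\alpha_v\ge0$, $\mathbf{L}$ is lower triangular over $\Z_{(2)}$ with ones on the diagonal, and $\mathbf{U}$ is invertible over $\Z_{(2)}$. (The column permutation and the odd parts of the pivots are absorbed into $\mathbf{U}$.)

By \eqref{eq:M}, the $\alpha_v$ have the stated sum and $2^j\bM^{-1}$ is an integer matrix. So $2^j\boldsymbol{\Delta}^{-1}=\mathbf{U}(2^j\bM^{-1})\mathbf{L}$ has entries in $\Z_{(2)}$, which gives $\alpha_v\le j$.

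\emph{The random variables.} Inequality \eqref{eq:had} is trivial for $a\le0$, so let $a\ge1$. Let $B_1,\ldots,B_\nu$ be disjoint subsets of $\{1,\ldots,t\}$ of size $\ell$, with union $B$. Put $W_v=S_{B_v}$, let $W$ be the column $(W_1,\ldots,W_\nu)$, and let $V=\bM W$. Each $V_v$ is a sum of $2^j\ell$ distinct shares. We bound $H(W|2^aW,\BF)$ from above and from below.

\emph{Upper bound.} We start from
$$
H(W|2^aW,\BF)\le H(W|V,\BF)+H(V|2^aW,\BF).
$$
Since $2^j\bM^{-1}$ is an integer matrix, $V$ determines $2^jW$. The first term is therefore at most $\sum_vH(W_v|2^jW_v,\BF)$.

For the second term, let $W'=\mathbf{U}W$, so that $\mathbf{L}^{-1}V=\boldsymbol{\Delta}W'$. As $\mathbf{L}^{-1}$ is lower triangular with ones on the diagonal, $V_v-2^{\alpha_v}W'_v$ is a function of $V_1,\ldots,V_{v-1}$. Multiply it by $2^{(a-\alpha_v)^+}$, and note that $2^{\max\{a,\alpha_v\}}W'_v$ is a function of $2^aW$. It follows that $2^{(a-\alpha_v)^+}V_v$ is a function of $(V_1,\ldots,V_{v-1},2^aW)$. The chain rule now gives
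\begin{multline}
H(W|2^aW,\BF)\le\sum_vH(W_v|2^jW_v,\BF)\\
+\sum_vH\bigl(V_v\,\big|\,2^{(a-\alpha_v)^+}V_v,\BF\bigr). \label{eq:up}
\end{multline}

\emph{Lower bound.} Let $\tau(B)=\sum_{i\in B}H(Z_i|\BF)-H(Z_B|\BF)$. Merging cells and data processing show that $\sum_vH(W_v|\BF)-H(W|\BF)\le\tau(B)$. Also $H(2^aW|\BF)\le\sum_vH(2^aW_v|\BF)$. Since $H(W|2^aW,\BF)=H(W|\BF)-H(2^aW|\BF)$, we obtain
\begin{equation}
H(W|2^aW,\BF)\ge\sum_vH(W_v|2^aW_v,\BF)-\tau(B). \label{eq:down}
\end{equation}

\emph{Averaging.} Choose $(B_1,\ldots,B_\nu)$ uniformly at random. Then each $B_v$, the set of shares summed in each $V_v$, and $B$ are uniformly random sets of sizes $\ell$, $2^j\ell$ and $\nu\ell$, respectively. Han's inequality \cite{Han78} states that, for a uniformly random set $B$ of given size,
$$\E_B\,H(Z_B|\BF)\ge\frac{|B|}{t}H(Z_1,\ldots,Z_t|\BF).$$
Together with \eqref{eq:mono} and $D_\cS(X)=su$, this yields
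$$
\E_B\,\tau(B)\le\frac{\nu\ell}t\,\tau(\{1,\ldots,t\})\le\frac{\nu\ell}tD_\cS(X^n|\BF)\le\frac{\nu\ell}t\,sN .
$$
Combine \eqref{eq:up} and \eqref{eq:down}, take the average, divide by $\nu N$ and pass to the limit in \eqref{eq:phi}. The result is \eqref{eq:had}.

\end{appendices}

\end{document}
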